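\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,url}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{Sharp Sweep Ranges: Optimal NVFP4 Block Scales\\ under General Weights and Block Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NVFP4 stores a block of FP4 values with one FP8 scale, which can be chosen by sweeping a short range of bit patterns. Lin and Wan proved that the eleven offsets $[-3,7]$ contain an optimal scale for the mean square error (MSE) at block size $16$. For the weighted mean square error (WMSE), their range $[-8,7]$ has an empirical lower end.
We prove lower bounds for all block sizes and weights in terms of the effective size $\nu$, the total weight of the block divided by the weight on its maximum. For each range from $[-3,7]$ to $[-9,7]$, we determine the exact value of $\nu$ up to which it always contains an optimum. In particular, the threshold is $27.01\ldots$ for $[-3,7]$ and $268.30\ldots$ for $[-8,7]$. For larger $\nu$, we give a closed-form range that is optimal up to five candidates.
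For MSE at block size $16$, we reduce the sweep to ten candidates and show that no rule based on the block maximum can use nine.
\end{abstract}

\section{Introduction}

Post-training quantization lowers the memory and bandwidth cost of large language models, and NVFP4 is a hardware-supported 4-bit format for this purpose. Every $16$ FP4 E2M1 values share an FP8 E4M3 scale. Because the FP4 grid is coarse, the choice of this scale has a large effect on the error, and recent quantizers compare several candidates in each block \citep{cook,gupta,lw,hscale}.

Such a sweep is lossless only if its range contains an optimal scale. ScaleSweep \citep{lw} provides a guarantee of this kind. Measured in bit patterns from the rounded-down AbsMax scale, offsets above $7$ are unnecessary under any weights, and offsets below $-3$ are unnecessary for unweighted blocks of size $16$. The lower bound covers neither larger blocks nor the WMSE objective, which gives the better accuracy in most of their experiments. Lin and Wan observe that the WMSE optimum can be arbitrarily small when the maximum has little weight, and they stop the sweep at $-8$ without a guarantee.

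We determine how little weight is too little. Let $\nu$ be the ratio of the total weight to the weight on the block maximum, so that $\nu\le n$ for an unweighted block of size $n$. We bound the optimal scale in terms of $\nu$ and construct blocks that meet the bounds. The method of comparing one scale with a weighted average of others is due to \citet{lw}. Our additions are certificates that are optimal, a structural criterion for checking them, and the matching blocks.

This paper makes three contributions:
\begin{itemize}
\item For $3\le k\le9$, we find the exact threshold $\nu_k$ up to which $[-k,7]$ always contains an optimum (Theorem~\ref{thm:exact}). This extends the guarantee for $[-3,7]$ from block size $16$ to $27$. It also shows that $[-8,7]$ is lossless whenever the maximum carries at least $0.373\%$ of the weight.
\item We give a closed-form lower bound for every $\nu$. It is within five candidates of optimal for E4M3 scales and is exactly optimal for power-of-two scales (Theorem~\ref{thm:general}).
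\item For MSE at block size $16$, we show that ten candidates suffice, and that ten are necessary when they are chosen from the block maximum (Theorem~\ref{thm:ten}).
\end{itemize}

\section{Related Work}

\paragraph{Scaled codebooks.}
For a real-valued scale, the squared error is piecewise quadratic and can be minimized by visiting its breakpoints \citep{idelbayev,amboage}. \citet{wei} obtain linear time for any fixed codebook in a model with a floor operation. These works concern the cost of solving a given instance. We ask which FP8 scales can be optimal over a whole class of instances, which is what fixes the length of a sweep.

\paragraph{FP4 quantization.}
The 4/6 method \citep{cook} compares two scales. ScaleSearch \citep{gupta} uses offsets $[-2,6]$ around the AbsMax scale, and H-Scale \citep{hscale} uses $[-9,6]$ with a weighted objective. Both ranges are selected from experiments. OSFP4 \citep{osfp4} searches a fixed multiplicative interval around a continuous scale. Qwantize \citep{qwantize} prunes the search with bounds that depend on the loss of a baseline scale, so its range varies with the data. The closest work is \citet{lw}, whose range $[-3,7]$ is the best proved fixed range that we know of.

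\section{Preliminary}

\subsection{Notation}

Signs do not affect the error, so all entries are taken to be nonnegative. Write $z_+=\max(z,0)$ and
\[
\G=\{0,\tfrac12,1,\tfrac32,2,3,4,6\},\qquad d_s(x)=\min_{g\in\G}(x-sg)^2 .
\]
A block consists of entries $x_0,\dots,x_{n-1}$ and weights $w_i\ge0$. Its loss at scale $s$ is
\[
\Ls(s)=\sum_i w_i\,d_s(x_i).
\]
This is the WMSE objective up to normalization, and unit weights give the MSE objective. In a list of entries, $x^{\times m}$ denotes $m$ copies of $x$.

\subsection{NVFP4 Quantization}

NVFP4 reconstructs an entry as the product of an FP4 value, an FP8 block scale, and a global scale. We divide the entries by the global scale. A \emph{minimizer} is then a positive FP8 E4M3 value that minimizes $\Ls$. Put
\[
M=\max_i x_i,\qquad s_0=\lfloor M/6\rfloor_{\mathrm{FP8}},
\]
where the brackets denote downward rounding to FP8. The \emph{offset} of a scale is its bit pattern minus that of $s_0$, both read as integers (Appendix~\ref{app:fp}). A range of offsets is \emph{exact} for a block if it contains a minimizer.

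\section{Method}

\subsection{Optimization Objective}

Let $w_*$ be the total weight of the entries equal to $M$, and assume $w_*>0$. The \emph{effective size} of the block is
\[
\nu=\frac{1}{w_*}\sum_i w_i .
\]
Our objective is the narrowest range that is exact for all blocks up to a given effective size.

\subsection{Sharp Sweep Ranges}

\subsubsection{Global Scale Selection}

A block is \emph{admissible} if $2^{-6}\le s_0\le256$. The upper limit is equivalent to the hypothesis $\frac{11}{7}s_0\le448$ of \citet{lw}, and their global scale enforces it. The lower limit says that $s_0$ is normal. Some such condition is needed even for the upper end $7$: the one-entry block $6.5\cdot2^{-9}$ has $s_0=2^{-9}$, and its only minimizer $13\cdot2^{-9}$ has offset $12$.

Define $\nu_k$ as the supremum of the numbers $z$ such that $[-k,7]$ is exact for every admissible block with $\nu\le z$.

\subsubsection{Block Scale Optimization}

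\paragraph{Block Scale Upper Bound}
The first lemma is the upper bound of \citet{lw}, in the pointwise form that we use.

\begin{lemma}\label{lem:half}
If $0\le x\le\frac72t$, then $d_{t/2}(x)\le d_t(x)$. Hence every admissible block has a minimizer of offset at most $7$.
\end{lemma}

We write $s^*$ for the largest minimizer of offset at most $7$. The next lemma shows that neither end of $[-3,7]$ can be moved inward.

\begin{lemma}\label{lem:ends}
Among admissible unweighted blocks of size $16$, one has all its minimizers at offsets $\ge7$, and another has all its minimizers at offsets $\le-3$.
\end{lemma}

\paragraph{Block Scale Lower Bound}
Our main result gives the point at which each further offset becomes necessary.

\begin{theorem}\label{thm:exact}
For $3\le k\le9$, the thresholds $\nu_k$ are those of Table~\ref{tab:main}. More precisely:
\begin{enumerate}
\item[(a)] The range $[-k,7]$ is exact for every admissible block with $\nu\le\nu_k$, whatever its size and weights.
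\item[(b)] For every $\nu>\nu_k$, some admissible weighted block with four entries and effective size $\nu$ has all its minimizers at offsets below $-k$.
\item[(c)] For every $n\ge n_k$, some admissible unweighted block of size $n$ has all its minimizers at offsets below $-k$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccccccc}
\toprule
$k$&3&4&5&6&7&8&9\\
\midrule
$\nu_k$&$\frac{6241}{231}$&$\frac{399448}{7403}$&$\frac{1595}{19}$&$\frac{23878}{163}$&$\frac{21557}{101}$&$\frac{8816897}{32861}$&$\frac{332998}{1027}$\\
Rounded down&27.01&53.95&83.94&146.49&213.43&268.30&324.24\\
$n_k$&29&55&86&148&215&270&325\\
\bottomrule
\end{tabular}
\caption{Exact thresholds for the range $[-k,7]$, and block sizes from which it can fail under MSE.}
\label{tab:main}
\end{table}

Entries of weight zero can be appended, so the thresholds are unchanged if only weighted blocks of size $16$ are allowed.

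For larger effective sizes, define the increasing function
\begin{equation}\label{eq:phi}
\Phi(r)=\max\Big\{288r-432,\ \ 432r-864,\ \ \tfrac34r^2+390r-762\Big\},\qquad r\ge2 .
\end{equation}
For $\ell=8a+b$ with $0\le b<8$, put $r_\ell=2^a\cdot16/(16-b)$.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Every admissible block with $s_0/s^*\ge2$ satisfies $\nu>1+\Phi(s_0/s^*)$. Hence, for $k\ge7$, the range $[-k,7]$ is exact whenever $\nu\le1+\Phi(r_{k+1})$.
\item[(b)] For $7\le k\le107$,
\[
1+\Phi(r_{k+1})\ \le\ \nu_k\ <\ 1+\Phi(r_{k+6}),
\]
and the upper bound is witnessed by weighted blocks of size $16$.
\item[(c)] Replace FP8 by the set of all powers of two, both for the scales and in the definition of $s_0$. Let $r\ge2$ be a power of two. Some block of effective size $\nu$ has all its minimizers at most $s_0/r$ if and only if $\nu>1+\Phi(r)$.
\end{enumerate}
\end{theorem}

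Part (a) gives $s^*\ge s_0/\max\{2,\sqrt{4\nu/3}\}$, so $4\log_2\nu+O(1)$ candidates always suffice. By part (b), if the narrowest valid range is $[-k,7]$ with $7\le k\le107$, the formula certifies $[-k-5,7]$. The limit $107$ comes from the exponent range of E4M3.

\paragraph{Number of Candidates}
A fixed offset range needs eleven candidates by Lemma~\ref{lem:ends}. Anchoring the sweep at its upper end saves one.

\begin{theorem}\label{thm:ten}
For every admissible block with $s_0\ge2^{-5}$ and $\nu\le17$, one of the ten largest FP8 values below $M/3.5$ is a minimizer. Conversely, there is a value of $M$, with $s_0=18$, such that any set containing a minimizer of every unweighted block of size $16$ with maximum $M$ has at least ten elements.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Results}

Table~\ref{tab:compare} lists the consequences for common block sizes. The unweighted blocks in Lemma~\ref{lem:ends} and Theorem~\ref{thm:exact}(c) show that each range is the narrowest possible, for MSE at block size $n$ as well as for WMSE with $\nu\le n$.

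\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
$n$&16&32&64&128&256\\
\midrule
Proved by \citet{lw}, MSE&$[-3,7]$&--&--&--&--\\
Narrowest range, MSE and WMSE&$[-3,7]$&$[-4,7]$&$[-5,7]$&$[-6,7]$&$[-8,7]$\\
\bottomrule
\end{tabular}
\caption{Offset ranges that are exact for all admissible blocks.}
\label{tab:compare}
\end{table}

\paragraph{Fixed Importance Weights}
If a block has $16$ entries and $\max_iw_i\le17.8\min_iw_i$, then $\nu\le1+15\cdot17.8=268<\nu_8$. For such weights, $[-8,7]$ is exact on every admissible input. For other weights, the test $\sum_iw_i\le268\,w_*$ certifies individual blocks without evaluating any loss. Blocks that fail the test receive a valid range from Theorem~\ref{thm:general}.

\section{Conclusion}

The range needed for a lossless NVFP4 scale sweep is controlled by the share of the weight on the block maximum. We determined the narrowest range for all effective sizes from $16$ to $324$, including the exact limits of both ScaleSweep ranges, and gave a nearly optimal formula for larger sizes. For standard unweighted blocks, ten candidates chosen from the maximum are sufficient and necessary.

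\section*{Limitations}

The results are worst-case statements about diagonal weights and nearest rounding, and we report no model experiments. For $k\ge10$, the thresholds are bounded but not determined. For unweighted blocks with $16\le n\le324$, Theorem~\ref{thm:exact} leaves the range undetermined by one offset at $n=28,54,84,85,147,214,269$. The tables consist of finite rational calculations whose inputs are all listed; they have not been machine-checked.

\begin{thebibliography}{9}
\bibitem[Amboage et~al.(2026)]{amboage}
J.~Amboage, P.~Monteagudo-Lago, I.~Colbert, G.~Franco, and N.~Fraser. Optimal post-training quantization scales and where to find them. arXiv:2606.10890.
\bibitem[Ben David et~al.(2026)]{osfp4}
N.~Ben David, O.~Meir, and O.~Ordentlich. OSFP4: Joint optimization of diagonal smoothing and block scales for NVFP4 quantization. arXiv:2610.08231.
\bibitem[Cook et~al.(2025)]{cook}
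J.~Cook et al. Four Over Six: More accurate NVFP4 quantization with adaptive block scaling. arXiv:2512.02010.
\bibitem[Ghriss(2026)]{qwantize}
A.~Ghriss. Qwantize: Optimal quantization methods for block-scaled formats. \url{https://qwantize.readthedocs.io}.
\bibitem[Gupta et~al.(2026)]{gupta}
T.~Gupta et al. Search your block floating point scales! arXiv:2605.12464.
\bibitem[Idelbayev et~al.(2021)]{idelbayev}
Y.~Idelbayev et al. Optimal quantization using scaled codebook. In \emph{CVPR}.
\bibitem[Lin and Wan(2026)]{lw}
L.~Lin and X.~Wan. ScaleSweep: Accurate NVFP4 post-training quantization of LLMs via block scale initialization. arXiv:2606.07618.
\bibitem[Wei et~al.(2026)]{wei}
Z.~Wei et al. The complexity of exact quantization with scaled codebooks. arXiv:2612.45115.
\bibitem[Yu et~al.(2026)]{hscale}
H.~Yu, Z.~Li, D.~Liu, and J.~Zhang. H-Scale: Hessian-guided scale refinement for NVFP4 sub-byte LLM inference. arXiv:2608.28113.
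\end{thebibliography}

\appendix

\section{Floating-Point Representation}\label{app:fp}

Let $\T=\{j2^a: j\in\{8,\dots,15\},\ a\in\mathbb Z\}$, and let $\sigma(t)$ be the successor of $t$ in $\T$. Then $\sigma^8(t)=2t$. The positive E4M3 values are the subnormals $j2^{-9}$ with $1\le j\le7$, followed by $\T\cap[2^{-6},448]$. In increasing order they have bit patterns $1,\dots,126$, and $256$ has pattern $120$. All of them lie in $\T$.

For $0\le b<8$ and $8\le j\le15$, the ratio $\sigma^b(j)/j$ equals $1+b/j$ if $j\le16-b$, and $2-2(8-b)/j$ if $j\ge16-b$. It is therefore at least $16/(16-b)$. Thus two positive FP8 values that are $\ell$ patterns apart have ratio at least $r_\ell$.

\section{Proofs}\label{app:proofs}

Multiplying all entries and scales by the same number preserves every comparison of losses. We also use three elementary facts.

\paragraph{Cells.}
The \emph{cell} of $q\in s\G$ is the closed set of $x\ge0$ for which $q$ is a nearest point of $s\G$. On this cell,
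\begin{equation}\label{eq:cell}
d_t(x)-d_s(x)=\min_{p\in t\G}\big[(p-q)^2-2(p-q)(x-q)\big].
\end{equation}
In particular, $d_t-d_s$ is concave on each cell of $s\G$.

\paragraph{Doubling.}
Comparing the grids $s\G$ and $2s\G$ gives
\begin{equation}\label{eq:double}
\frac{d_{2s}(sy)-d_s(sy)}{s^2}=
\begin{cases}
\big(\frac14-|y-\frac12|\big)_++\big(\frac14-|y-\frac32|\big)_+,&0\le y\le7,\\
-12(y-9)-8(10-y)_+,&y\ge7.
\end{cases}
\end{equation}

\paragraph{Certificates.}
The following is the weighted form of the argument of \citet{lw}. Let $s$ be a minimizer and let $F=\sum_t\lambda_t(d_t-d_s)$, where the $t$ are available scales and $\lambda_t>0$. Suppose that some $t$ is not a minimizer, and that $F\le B$ on $[0,\infty)$ with $B>0$. Then $0<\sum_iw_iF(x_i)\le w_*\big(F(M)+(\nu-1)B\big)$, so
\begin{equation}\label{eq:cert}
\nu-1>-F(M)/B .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:half}}

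\begin{proof}
If $x\le\frac72t$, some nearest point of $t\G$ is at most $3t$, and all such points belong to $\frac t2\G$. A scale $t$ of offset at least $8$ satisfies $t\ge2s_0\ge2^{-5}$, so $t/2$ is an FP8 value. Also $M<6\cdot\frac98s_0<\frac72t$. Hence $\Ls(t/2)\le\Ls(t)$, and we may halve until the offset is at most $7$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ends}}

\begin{proof}
The block $(53,45^{\times5},0^{\times10})$ has $s_0=8$ and $\Ls(15)=49$. Its losses at $8,\dots,14$ are $70,406,174,86,70,181,54$. Every smaller scale has loss at least $(53-45)^2=64$. The scale $15$ has offset $7$.

The block $(96,6.5^{\times7},78^{\times8})$ has $s_0=16$ and $\Ls(13)=324$. Its losses at $14,15,16,18,20,22,24,26$ have integer parts
\[
433,\ 1195,\ 1583,\ 475,\ 373,\ 1005,\ 499,\ 359 .
\]
By Lemma~\ref{lem:half}, each scale $t\ge28$ is no better than one of these eight. The scale $13$ has offset $-3$.
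\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Proof sketch.}
We first give a certificate for each significand $j$ of $s^*$. Minimizing the resulting bounds over $j$ proves (a). We then exhibit blocks that attain these minima, which proves (b) and (c).

\paragraph{Balanced certificates.}
Each row of Table~\ref{tab:cert} gives a significand $j$, a number $B$, and quadruples $(t,\lambda,\alpha,\beta)$. In each quadruple, $t\in\T\cap(j,2j)$, and both $4j+\alpha$ and $6j+\beta$ lie in $t\G$. Sums below run over the quadruples of one row. Put
\[
U=\sum\lambda(t-j)(2j-t),\qquad V=\sum\lambda(t-j)^2,\qquad \delta_t=\sqrt{d_t(3j/2)} .
\]

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clrrr}
\toprule
$j$&$(t,\lambda,\alpha,\beta)$&$B$&$U$&$V$\\
\midrule
8&$(11,24,1,-4),(12,20,4,0),(13,14,-6,4),(14,5,-4,8)$&928&950&1066\\
9&$(12,45,0,-6),(13,288,3,-2),(14,3,-8,2),(15,140,-6,6)$&7824&9150&10128\\
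10&$(12,55,-4,12),(14,310,2,-4),(15,152,5,0),(16,145,-8,4)$&15200&15600&14200\\
11&$(13,70,-5,12),(15,234,1,-6),(16,651,4,-2),(18,311,-8,6)$&32304&36050&35538\\
12&$(16,10,0,-8),(18,20,6,0),(20,13,-8,8),(22,4,-4,-6)$&1616&1536&2112\\
$12'$&$(13,368,-9,6),(13,204,4,6),(16,429,0,-8),(18,416,6,0)$&48048&34996&22412\\
13&$(18,220,2,-6),(20,34,-12,2),(20,101,8,2),(22,105,-8,10)$&18960&18250&20620\\
14&$(20,7,4,-4),(22,1,-12,4),(24,2,-8,12)$&416&464&516\\
15&$(20,9183,0,-10),(22,42090,6,-2),(24,11060,-12,6),$&3943320&4103220&5835030\\
&$(26,11130,-8,14),(28,7695,-4,-6)$\\
\bottomrule
\end{tabular}
\caption{Certificates. Row $12'$ is a second certificate for $j=12$, used only when $k=3$.}
\label{tab:cert}
\end{table}

Substitution shows that every row satisfies
\begin{equation}\label{eq:balance}
\sum\lambda\alpha=\sum\lambda\beta=0,\qquad \sum\lambda\alpha^2\le B,\qquad \sum\lambda\beta^2\le B,\qquad U+2V\le4B .
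\end{equation}
Every row also satisfies
\begin{equation}\label{eq:small}
\sum\lambda t^2\le16B,\qquad 2\sum\lambda\delta_t\le\sum\lambda(t-j),\qquad 4\sum\lambda\delta_t^2\le V .
\end{equation}
To see this, note that $t\ge4j/3$ implies $t\le4(t-j)$ and $\delta_t\le|t-3j/2|\le(t-j)/2$. Since $\sum\lambda t(t-j)=U+2V$, this proves \eqref{eq:small} for all rows except $10$, $11$ and $12'$. For those rows, the three inequalities read
\[
\begin{array}{llll}
10:&140000\le243200,&1240\le2980,&3800\le14200,\\
11:&331900\le516864,&2706\le6508,&8076\le35538,\\
12':&341276\le768768,&3432\le4784,&12012\le22412.
\end{array}
\]
Define
\[
\lambda_*=\frac{4B-V}{j^2},\qquad F_0=\sum\lambda(d_t-d_j),\qquad F=F_0+\lambda_*(d_{2j}-d_j).
\]
From $j\sum\lambda(t-j)=U+V\le4B-V$ we obtain
\begin{equation}\label{eq:slope}
0<\sum\lambda(t-j)\le j\lambda_* .
\end{equation}

\paragraph{Proving $F\le B$.}
We treat the cells of $j\G$ in turn, using \eqref{eq:double} for the last term of $F$.
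\begin{itemize}
\item On $[0,j/4]$, we have $F=0$.
\item On the cell of $q=j/2$, take $p=t/2$ in \eqref{eq:cell}. By \eqref{eq:slope},
\[
F(x)\le\frac{V+j^2\lambda_*}{4}+|x-q|\Big(\sum\lambda(t-j)-j\lambda_*\Big)\le B .
\]
\item On the cell of $q=3j/2$, take $p$ nearest to $q$. The same display holds by \eqref{eq:small}.
\item On the cell of $j$, we have $x\le2t$, so $d_t(x)\le t^2/16$. Hence $F=F_0\le B$ by \eqref{eq:small}.
\item On the cells of $4j$ and $6j$, which cover $[7j/2,\infty)$, take $p=4j+\alpha$ and $p=6j+\beta$ respectively. The linear terms cancel by \eqref{eq:balance}, so $F\le F_0\le B$.
\item On $[7j/4,7j/2]$, we have $d_j(x)=d_j(2x)/4$. Since $2x>7t/4$, a nearest point of $t\G$ to $2x$ is at least $2t$, so half of it also lies in $t\G$. Thus $d_t(x)\le d_t(2x)/4$, and $F(x)=F_0(x)\le F_0(2x)/4\le B/4$.
\end{itemize}

\paragraph{The value at the maximum.}
Let $M=jy$ with $y\ge7$. Using $d_t(M)\le(M-6t)^2$ gives
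\[
-F_0(M)\ge\sum\lambda\big[12j(y-6)(t-j)-36(t-j)^2\big]=12(y-6)U+12(y-9)V .
\]
Together with \eqref{eq:double}, this yields $-F(M)/B\ge h_j(y)$, where
\begin{equation}\label{eq:h}
h_j(y)=48(y-9)+\frac{12U}{B}(y-6)+\Big(32-\frac{8V}{B}\Big)(10-y)_+ .
\end{equation}
The function $h_j$ is increasing, because its slope is at least $48-32$. Table~\ref{tab:h} evaluates it at $y=6\sigma^{k+1}(j)/j$. For $k=3,\dots,9$, the exact minima over $j$ are
\begin{equation}\label{eq:kappa}
\kappa_k=\frac{6010}{231},\ \frac{392045}{7403},\ \frac{1576}{19},\ \frac{23715}{163},\ \frac{21456}{101},\ \frac{8784036}{32861},\ \frac{331971}{1027}.
\end{equation}
The numbers $1+\kappa_k$ are the fractions in Table~\ref{tab:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{crrrrrrrr}
\toprule
$k\backslash j$&8&9&10&11&12&13&14&15\\
\midrule
3&59.6&50.2&40.0&32.1&\textbf{26.0}&32.8&45.3&49.5\\
4&87.7&77.2&61.4&\textbf{52.9}&55.7&66.3&79.0&81.8\\
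5&127.2&104.1&\textbf{82.9}&94.6&93.6&103.3&119.0&122.1\\
6&172.4&\textbf{145.4}&145.5&157.3&153.0&158.3&171.6&170.5\\
7&217.7&228.2&217.8&224.3&\textbf{212.4}&213.3&224.3&218.9\\
8&308.1&310.9&290.2&291.3&271.8&268.2&276.9&\textbf{267.3}\\
9&398.5&393.6&362.6&358.2&331.2&\textbf{323.2}&329.5&364.0\\
\bottomrule
\end{tabular}
\caption{The values $h_j(6\sigma^{k+1}(j)/j)$, rounded down. Row minima are in bold.}
\label{tab:h}
\end{table}

\paragraph{Part (a).}
Suppose that $[-k,7]$ is not exact. Then $s^*$ has offset at most $-k-1\le-4$, so $s^*\le192$. Hence $2s^*$ is an FP8 value of offset at most $4$. By the choice of $s^*$, it is not a minimizer. We show that $\nu-1>\kappa_k$.

If $s^*$ is normal, rescale by a power of two so that $s^*=j\in\{8,\dots,15\}$. All scales in the certificate for $j$ are available, and $y=M/j\ge6\sigma^{k+1}(j)/j\ge8$. Now \eqref{eq:cert} gives $\nu-1>h_j(y)\ge\kappa_k$.

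If $s^*=7\cdot2^{-9}=14\cdot2^{-10}$, the argument for $j=14$ still applies. Its certificate uses only $20,22,24,28$ times $2^{-10}$, which are FP8 values.

If $s^*=i2^{-9}$ with $i\le6$, then $y=M/s^*\ge6(i+k+1)/i\ge k+7\ge10$. Apply \eqref{eq:cert} with $F=d_{2s^*}-d_{s^*}$ and $B=(s^*)^2/4$. By \eqref{eq:double}, $\nu-1>48(k-2)$, which exceeds $\kappa_k$ for $3\le k\le9$.

\paragraph{Extremal blocks.}
Take a row of Table~\ref{tab:blocks} and put $(q_1,q_2,q_3)=(j/2,4j,6j)$. Form the block
\begin{equation}\label{eq:block}
x_0=M,\quad w_0=1,\qquad x_i=q_i+u_i/m_i,\quad w_i=m_i/Z\quad(i=1,2,3).
\end{equation}
In each row $M=6\sigma^{k+1}(j)\le14j$, so the scale $j$ has offset $-k-1$. Moreover, $w_1+w_2+w_3=\kappa_k$. For $i=1,2,3$, the entry $x_i$ lies in the cell of $q_i$, with $x_1\le j/2$ and $x_3\le7j$.

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccrll}
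\toprule
$k$&$j$&$M$&$Z$&$m_1,m_2,m_3$&$u_1,u_2,u_3$\\
\midrule
3&12&96&231&$3696,\ 1008,\ 1306$&$0,\ -2520,\ 2168$\\
4&11&96&7403&$204592,\ 124760,\ 62693$&$0,\ -282504,\ 219259$\\
5&10&96&95&$3952,\ 2568,\ 1360$&$0,\ -3080,\ 6160$\\
6&9&96&163&$13040,\ 6804,\ 3871$&$0,\ -16254,\ 2079$\\
7&12&144&101&$14544,\ 4392,\ 2520$&$0,\ -8640,\ 4464$\\
8&15&192&164305&$31204656,\ 9064944,\ 3650580$&$-4632840,\ -25618320,\ 13721040$\\
9&13&180&1027&$238896,\ 45968,\ 47107$&$0,\ -91936,\ 135031$\\
\bottomrule
\end{tabular}
\caption{Data for the extremal blocks \eqref{eq:block}.}
\label{tab:blocks}
\end{table}

We claim that
\begin{equation}\label{eq:witness}
\Ls(t)\ge\Ls(j)\qquad\text{for all }t\in\T\text{ with }t>j .
\end{equation}
Table~\ref{tab:excess} verifies this for the eight scales in $(j,2j]$. It also shows that
\[
Q:=\min_{t\in\T\cap(j,2j)}\ \sum_{i=2,3}w_i\big(d_t(x_i)-d_j(x_i)\big)\ \ge\ d_{2j}(M).
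\]
Let $2j<t<4j$. Then $d_t(x_1)=x_1^2=d_{2j}(x_1)$. For $i=2,3$, Lemma~\ref{lem:half} gives $d_t(x_i)\ge d_{t/2}(x_i)$, and \eqref{eq:double} gives $d_{2j}(x_i)=d_j(x_i)$. Therefore $\Ls(t)-\Ls(2j)\ge Q-d_{2j}(M)\ge0$. For $t\ge4j$ we have $M\le\frac72t$, so $\Ls(t)\ge\Ls(t/2)$. Induction completes the proof of \eqref{eq:witness}.

\begin{table}[ht]
\centering\small
\begin{tabular}{crrrrrrrr@{\qquad}rr}
\toprule
$k\backslash\ell$&1&2&3&4&5&6&7&8&$Q$&$d_{2j}(M)$\\
\midrule
3&0&199&509&0&0&252&186&0&248&0\\
4&100&0&660&0&0&0&540&0&417&64\\
5&43&0&1037&0&0&0&192&0&429&256\\
6&560&1623&0&0&0&0&94&0&878&144\\
7&955&1631&2587&0&0&0&0&0&1440&0\\
8&815&1471&0&0&0&0&0&0&1437&144\\
9&375&2318&7303&0&0&0&1157&0&1505&576\\
\bottomrule
\end{tabular}
\caption{The differences $\Ls(\sigma^\ell(j))-\Ls(j)$ and the value $Q$, rounded down. All zeros are exact.}
\label{tab:excess}
\end{table}

\paragraph{Part (b).}
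For every $t\in\T$ with $t>j$, we have $d_t(x_1)>d_j(x_1)$, because $j/4<x_1\le j/2$. Increasing $w_1$ by $\nu-1-\kappa_k>0$ therefore makes every inequality in \eqref{eq:witness} strict. All minimizers are then at most $j$, and the effective size is $\nu$.

\paragraph{Part (c).}
Put $c_1=\lfloor w_1\rfloor+1$, $c_2=\lceil w_2\rceil$ and $c_3=\lceil w_3\rceil$. Replace the weighted entry $x_i$ by $c_i$ unweighted copies of $x_i'=q_i+(w_i/c_i)(x_i-q_i)$. Concavity on the cell of $q_i$ gives
\[
c_i(d_t-d_j)(x_i')\ge w_i(d_t-d_j)(x_i)+(c_i-w_i)\,d_t(q_i).
\]
Since $c_1>w_1$ and $d_t(j/2)>0$ for $t>j$, the inequalities \eqref{eq:witness} become strict. The new block has $1+c_1+c_2+c_3=n_k$ entries. Padding with zeros gives every larger size. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\paragraph{Part (a).}
Rescale so that $s^*=1$ and $s_0=r\ge2$. Put $g_t=d_t-d_1$ and $g_\infty(x)=x^2-d_1(x)$, so that $g_t\le g_\infty$. We claim that on $[0,\infty)$,
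\begin{equation}\label{eq:three}
4g_2\le1,\qquad 3g_2+g_4\le1,\qquad 3g_2+\tfrac{13}{16}g_4+\tfrac1{48}g_\infty\le1 .
\end{equation}
The left sides are continuous and piecewise affine, vanish at $0$, and decrease beyond $20$. Their slopes can drop only at midpoints between consecutive points of $2\G$ or $4\G$. The following values therefore prove \eqref{eq:three}:
\[
\begin{array}{c|ccccccccccc}
x&\frac12&1&\frac32&\frac52&3&\frac72&5&7&10&14&20\\[2pt]\hline
g_2&\frac14&0&\frac14&0&0&0&0&0&-12&-60&-132\\[2pt]
g_4&\frac14&1&\frac14&0&1&0&0&0&-12&-60&-180\\[2pt]
g_\infty&\frac14&1&\frac94&6&9&12&24&48&84&132&204
\end{array}
\]
Since $M\ge6r$ and $d_t(M)\le(M-6t)^2$,
\[
-g_2(M)\ge72r-108,\qquad -g_4(M)\ge216r-540,\qquad -g_r(M)\ge36(r-1)^2 .
\]
The scale $2s^*\le s_0$ is available and is not a minimizer. Applying \eqref{eq:cert} to $4g_2$ gives the first term of \eqref{eq:phi}, which is the largest term when $r\le3$. If $r>3$, then $4s^*<448$ in the original units, so $4s^*$ is available too. Applying \eqref{eq:cert} to $3g_2+g_4$ and to $3g_2+\frac{13}{16}g_4+\frac1{48}g_r$ gives the other two terms. Hence $\nu-1>\Phi(r)$.

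If $k\ge7$ and $[-k,7]$ is not exact, then $r\ge r_{k+1}\ge2$ by Appendix~\ref{app:fp}. This proves (a) and the lower bound in (b).

\paragraph{Part (b).}
We enlarge the extremal block for $k=7$, which has $j=12$ and $M=144$. Consider the auxiliary entries and weights
\[
z=(6,11,18,24,36,46,72),\qquad v=(40,26,8,9,3,8,8),
\]
of total weight $102$, and put $P(t)=\sum_iv_i\big(d_t(z_i)-d_{12}(z_i)\big)$. The values of $P(t)-144(t-12)$ at $t=2^a\tau$ are
\[
\begin{array}{c|rrrrrrrr}
\tau&13&14&15&16&18&20&22&24\\\hline
a=0&569&1469&1278.75&384&135&480&13&0\\
a=1&309&972&870&352&36&480&596&96\\
a=2&192&1280&1920&1312&576&480&2048&5280\\
a=3&3312&1952&1200&1056&2592&4640&8736&11808
\end{array}
\]
For $192\le t\le288$, we have $P(t)=33120+2(t-144)^2>144(t-12)$. For $t\ge288$, zero is a nearest point to every $z_i$. Thus, for $t\in\T$,
\begin{equation}\label{eq:P}
P(t)\ge144(t-12)\quad(12<t\le288),\qquad P(t)=144\cdot518\quad(t\ge288).
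\end{equation}

Let $y=\sigma^{k+1}(12)/2\ge12$. Move the maximum of the extremal block from $144$ to $12y$, so that the scale $12$ has offset $-k-1$. Append the entries $z$ with weights $(y-12)v$. Give the entry $72$ the additional weight
\[
f=\tfrac1{36}\big((y-6)^2-518(y-12)\big)_+ .
\]
We check that \eqref{eq:witness} still holds.

Let $12<t\le288$. By \eqref{eq:cell}, the slope of $d_t-d_{12}$ on $[72,\infty)$ is at least $-12(t-12)$. Moving the maximum therefore lowers $\Ls(t)-\Ls(12)$ by at most $144(t-12)(y-12)$. The appended entries compensate for this by \eqref{eq:P}.

Let $t\ge320$. All entries other than the maximum round to zero, so they contribute nonnegatively. Hence
\[
\Ls(t)-\Ls(12)\ge144\big[518(y-12)+36f-(y-6)^2\big]\ge0 .
\]

Now add weight $213-\kappa_7>0$ at the entry $6$. The inequalities become strict, so all minimizers are at most $12$. The block has at most eleven entries, and
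\[
\nu-1=213+102(y-12)+f\le\max\Big\{102y-1011,\ \frac{y^2}{36}+88y-837\Big\}<\Phi\Big(\frac{8y}{33}\Big).
\]
The last step compares coefficients with the second and third terms of \eqref{eq:phi}.

The ratio $12r_{\ell+5}/\sigma^\ell(12)$ has period $8$ in $\ell$, with values
\[
\tfrac{16}{11},\ \tfrac{96}{65},\ \tfrac{32}{21},\ \tfrac85,\ \tfrac85,\ \tfrac{32}{21},\ \tfrac{96}{65},\ \tfrac{16}{11}.
\]
Therefore $r_{k+6}\ge\frac{16}{11}\cdot\frac y6=\frac{8y}{33}$, and $\nu<1+\Phi(r_{k+6})$. Finally, multiply all entries by $2^{-9}$. The scale $12\cdot2^{-9}$ has pattern $12$, and $s_0$ has pattern $k+13\le120$. The block is thus admissible.

\paragraph{Part (c).}
Necessity follows from the proof of (a), applied to the largest minimizer. For sufficiency, give $M=6r$ weight $1$ and put $D_t=-g_t(M)$. For $t\ge2$, \eqref{eq:cell} gives
\[
D_t\le\min\{36(r-1)^2,\ 72(t-1)(r-1)\}.
\]
We add entries of total weight $\Phi(r)$ that contribute at least $D_t$ to $\Ls(t)-\Ls(1)$, for each $t=2,4,8,\dots$.

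If $r=2$, place weight $144=\Phi(2)$ at $\frac32$. This contributes at least $36\ge D_t$.

If $r\ge4$, then $D_2=72r-108$ and $D_4=216r-540$. Place weights
\[
4D_2,\qquad D_4-D_2,\qquad e=\tfrac1{48}\big(36(r-1)^2-9D_4\big)_+
\]
at $\frac32$, $3$ and $7$. Their sum is $\Phi(r)$. Their contributions at $t=2,4,8,16$ and at $t\ge32$ are, respectively,
\[
D_2,\qquad D_4,\qquad 792r-1404,\qquad 1944r-4860,\qquad 9D_4+48e .
\]
The third is at least $504(r-1)$. The fourth is at least $36(r-1)^2$ for $r=4$, and at least $1080(r-1)$ for $r\ge8$. The fifth is at least $36(r-1)^2$. Each is therefore at least $D_t$.

In both cases, any further weight at $\frac32$ makes all the comparisons strict. \qed

\subsection{Proof of Theorem~\ref{thm:ten}}

\paragraph{Sufficiency.}
Every FP8 scale $t\ge M/3.5$ exceeds $2^{-5}$, so it can be halved without increasing the loss. Let $s$ be the largest minimizer below $M/3.5$, and suppose that it is not among the ten largest FP8 values below this bound. Then $M/3.5>r_{10}s=16s/7$, so $M/s>8$. It follows that $2s<M/4<432$. Thus $2s$ is an FP8 value below $M/3.5$, and it is not a minimizer. Apply \eqref{eq:cert} with $F=d_{2s}-d_s$ and $B=s^2/4$. By \eqref{eq:double}, we obtain $\nu-1>16$, a contradiction.

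\paragraph{Necessity.}
Let $C=\{15,16,18,20,22,24,26,28,30,32\}$. For each $t\in C$, Table~\ref{tab:ten} gives a block with maximum $112$. In the first nine rows, $t$ is the unique best scale in $C$. In the last row, $32$ ties with $16$, and all other scales in $C$ have loss at least $272$. Every scale at most $14$ has loss at least $(112-84)^2=784$.

\begin{table}[ht]
\centering\small
\begin{tabular}{clrr}
\toprule
$t$&Other fifteen entries&$\Ls(t)$&$\min_{C\setminus\{t\}}\Ls$\\
\midrule
15&$7.5^{\times8},\ 89.5^{\times7}$&485.75&513.75\\
16&$96^{\times14},\ 8$&256&272\\
18&$108^{\times15}$&16&240\\
20&$80^{\times15}$&64&124\\
22&$66^{\times12},\ 88^{\times3}$&400&496\\
24&$96^{\times14},\ 72$&256&320\\
26&$104^{\times15}$&64&256\\
28&$0^{\times15}$&0&16\\
30&$90^{\times15}$&64&460\\
32&$96^{\times14},\ 32$&256&256\\
\bottomrule
\end{tabular}
\caption{Ten unweighted blocks with common maximum $112$.}
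\label{tab:ten}
\end{table}

Raise the maximum of all ten blocks to $112+\eta$. For small $\eta>0$, this preserves the strict comparisons and breaks the tie in favor of $32$. Each $t\in C$ is now the unique best scale for its block among the scales at most $32$.

By Lemma~\ref{lem:half}, a minimizer that is at least $36$ can be halved repeatedly to a minimizer in $C\cap[18,32]$. Hence the first two blocks have the minimizer sets $\{15\}$ and $\{16\}$. For $t\ge18$, the minimizers of the block for $t$ lie in $\{t,2t,4t,\dots\}$. These ten sets are pairwise disjoint, so ten candidates are needed. \qed

\end{document}
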